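# Newton's method for analytic singular systems: dimension-free bounds on limit values and starting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real analytic system, bounded by $1$ on the complex ball of radius $4$, whose derivative has rank at most $r$. Call a point of the real unit ball $\sigma$-regular if the $r$-th singular value of $f'$ is at least $\sigma$ there. We prove that $f$ takes at most $C\log^r(2/\sigma)$ values on the $\sigma$-regular fixed points of Newton's method for $f(x)=y$ with residual at most $c\sigma^2$, and that this order is sharp. We also prove that $C\sigma^{-3r}\log^{2r}(2/\sigma)$ starting points, depending on $f$ but not on $y$, suffice to solve every equation $f(x)=y$ that has a $\sigma$-regular solution. The constants depend only on $r$, not on the numbers of equations and unknowns. The rank condition is moreover stable, uniformly in the dimensions: a normalized polynomial system of degree $d$ whose $(r+1)$-st singular value is at most $\varepsilon$ on the unit ball is within $C(d,r)\varepsilon^{\theta(d,r)}$ of a polynomial system of rank at most $r$. The bound on values and the stability both fail for $C^\infty$ systems.

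*Keywords:* Newton's method; Singular system; Moore–Penrose inverse; Starting points; Covering number; Łojasiewicz inequality

## 1. Introduction

Consider the equation
$$f(x)=y,\tag{1.1}$$
where $f$ maps a domain in $\mathbb X=\mathbb R^m$ to $\mathbb Y=\mathbb R^l$ and $\operatorname{rank}f'(x)\le r$ everywhere. The rank $r$ may be far smaller than $m$ and $l$. Following Ben-Israel [3], Newton's method for such a system is
$$x_{n+1}=x_n-f'(x_n)^\dagger\big(f(x_n)-y\big),\qquad n=0,1,\dots,\tag{1.2}$$
where $\dagger$ denotes the Moore–Penrose inverse. Its fixed points form the set
$$Z_y=\{\xi:\ f(\xi)-y\perp\operatorname{im}f'(\xi)\}.$$

The local and semi-local theory of (1.2) is well developed. Dedieu and Shub [6] obtained point estimates for injective derivatives, and Dedieu and Kim [5] for derivatives of constant rank. Xu and Li [16] gave a criterion under Lipschitz conditions with $L$-average, which covers the hypotheses of Kantorovich and of Smale at once; see also [12]. Zeng [18] treated nonisolated zeros and perturbed data by truncating the derivative.

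These results describe one small ball, and they leave three questions about the system as a whole.

* The limit of (1.2) may be a point of $Z_y$ that is not a solution [16, Remark 3.1], however small its residual. How many different false answers can there be?
* How many starting points are needed to reach a true solution, whatever $y$ is?
* Almost any perturbation destroys the rank condition. Is a system that satisfies it approximately close to one that satisfies it exactly?

Covering the domain by small balls answers the first two questions with bounds exponential in $m$. Yomdin's quantitative Sard theorem [17] gives the correct exponent for the covering numbers of the image, but its constants depend on the dimension. Such dependence cannot be avoided in general. Sard's theorem fails in Hilbert space [11], where there are even smooth surjections of rank one [2].

The purpose of this paper is to answer the three questions for analytic systems, with constants independent of $m$ and $l$. Theorem 3.1 treats the first two for well conditioned points with small residual. Theorems 4.1 and 4.2 treat the third, with no assumption on conditioning. An analytic system of approximate rank $r$ is uniformly close to a $C^\infty$ system of rank at most $r$, and a polynomial one is close to a polynomial system of rank at most $r$, at a Hölder rate. The answers to the first and third questions are false under Lipschitz conditions, and even under bounds on all derivatives. Thus the two classes of systems that share a semi-local theory in [16] differ globally.

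The main tool is Siegel's method [14], which combines a count of Taylor coefficients with the Schwarz lemma. The point here is that the count involves only $r$ variables, while the Schwarz lemma holds in every dimension with the same constant. Theorem 4.2 rests instead on a theorem of Erman, Sam and Snowden [7]. Sets of starting points for polynomials in one variable were constructed in [9]; those depend only on the degree, whereas ours depend on $f$.

Section 2 contains the preliminary lemmas and Section 3 the main theorem. Section 4 deals with stability and ends with examples.

## 2. Notions and preliminary results

Fix $r\ge1$. Norms are Euclidean, and a subscript $\mathbb C$ denotes complexification. We write $\mathbf B$ for the closed unit ball of $\mathbb X$ and $\mathbf B_{\mathbb C}(a,t)$ for an open complex ball. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Unless otherwise stated, $c$, $C$ and $K$ are positive constants depending only on $r$. For $0<\sigma\le1$ put
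$$\varepsilon(f)=\max_{x\in\mathbf B}\sigma_{r+1}(f'(x)),\qquad \mathbf B_\sigma=\{x\in\mathbf B:\ \sigma_r(f'(x))\ge\sigma\}.$$

**Definition 2.1.** The class $\mathcal A$ consists of the holomorphic maps $f:\mathbf B_{\mathbb C}(0,4)\subset\mathbb X_{\mathbb C}\to\mathbb Y_{\mathbb C}$, with $m$ and $l$ arbitrary, that are real at real points and satisfy $\|f\|\le1$.

For $f\in\mathcal A$, Cauchy's estimates give
$$\|f'\|\le\tfrac12,\qquad\|f''\|\le1\qquad\text{on }\mathbf B_{\mathbb C}(0,2).\tag{2.1}$$
If $\varepsilon(f)=0$, then $\operatorname{rank}f'\le r$ on the whole domain, by the identity theorem.

We use the following form of the criterion of Xu and Li [16, Corollary 4.2].

**Lemma 2.1.** *Let $\beta=\|f'(x_0)^\dagger\|\,\|f(x_0)-y\|$. Suppose that on the ball of radius $2\beta$ about $x_0$ the derivative $f'$ is $1$-Lipschitz and has rank at most $\operatorname{rank}f'(x_0)$. If*
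$$\|f'(x_0)^\dagger\|^3\,\|f'(x_0)\|\,\|f(x_0)-y\|\le0.05,$$
*then (1.2) converges to a point of $Z_y$, and $\|x_n-x_0\|\le2\beta$ for all $n$.*

The next lemma is a quantitative rank theorem. Let $f\in\mathcal A$, $a\in\mathbf B$, $s\ge1$ and $\sigma_s(f'(a))\ge\sigma$. Let $E$ be spanned by the first $s$ right singular vectors of $f'(a)$, and let $\Pi$ be the orthogonal projection onto $T=f'(a)E$. Put
$$\varrho=\sigma^2/16,\qquad D_a=\{z\in T_{\mathbb C}:\ \|z-\Pi f(a)\|<\varrho\}.$$

**Lemma 2.2.** *There is a holomorphic map $\varphi_a(z)=z+\psi(z)$ on $D_a$, with $\psi$ taking values in $T_{\mathbb C}^\perp$, such that the following assertions hold for $\Gamma_a=\varphi_a(D_a)$.*

(i) *$\varphi_a(\Pi f(a))=f(a)$, $\psi'(\Pi f(a))=0$, $\|\psi'\|\le\frac14$, and $\Gamma_a\subset f(\mathbf B_{\mathbb C}(0,\frac54))$.*

(ii) *If $\sigma_{s+1}(f'(x))\le\tau\le\sigma/4$ for all real $x$ with $\|x-a\|\le\sigma/2$, then*
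$$\|f(x)-\varphi_a(\Pi f(x))\|\le\tau\qquad\text{for real }x\text{ with }\|x-a\|<\varrho.$$

(iii) *If $s=r$ and $\varepsilon(f)=0$, then $f=\varphi_a\circ\Pi f$ on $\mathbf B_{\mathbb C}(a,\varrho)$. For real $x$ and real $q\in\Gamma_a$ with $\|x-a\|\le\varrho/2$ and $\|q-f(a)\|\le\varrho/2$,*
$$\operatorname{dist}\big(q-f(x),\operatorname{im}f'(x)\big)\le4\sigma^{-2}\|q-f(x)\|^2.\tag{2.2}$$

**Proof.** (i) Let $A=f'(a)|_E:E\to T$. Then $\|A^{-1}\|\le1/\sigma$, and $\Pi f'(a)$ vanishes on $E^\perp$. For $z\in D_a$ and $v\in E_{\mathbb C}^\perp$ with $\|v\|\le\sigma/4$, consider
$$e\mapsto e-A^{-1}\big(\Pi f(a+e+v)-z\big),\qquad e\in E_{\mathbb C},\ \|e\|\le\sigma/4.$$
By (2.1), this map is a $\frac12$-contraction and moves $0$ by at most $(\|z-\Pi f(a)\|+\frac12\|v\|^2)/\sigma<\sigma/8$. It therefore has a unique fixed point $e(z,v)$, which is holomorphic and is real for real data.

Put $\varphi_a(z)=f(a+e(z,0))$. We have $\|e(z,0)\|\le2\|z-\Pi f(a)\|/\sigma<\sigma/8$ and $\|\partial_ze\|\le2/\sigma$. Since $(I-\Pi)f'(a)$ vanishes on $E$, it follows that $\|\psi'(z)\|\le2\|e(z,0)\|/\sigma$. This proves (i).

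(ii) Let $J$ be the derivative of $f$ at a real point within $\sigma/2$ of $a$. For $e\in E$ we have $\|\Pi Je\|\ge\frac\sigma2\|e\|$ and $\|Je\|\le2\|\Pi Je\|$. Suppose $w\ne0$ and $\Pi Jw=0$. The space $E\oplus\mathbb Rw$ has dimension $s+1$, so it contains a unit vector $e+tw$ with $\|J(e+tw)\|\le\tau$. Then $\|\Pi Je\|\le\tau$, whence $\|e\|\le\frac12$ and $\|tJw\|\le3\tau$. Therefore
$$\|Jw\|\le6\tau\|w\|.\tag{2.3}$$

Now put $z=\Pi f(x)$ and write $x=a+e(z,v)+v$ with $v\in E^\perp$, $\|v\|<\varrho$. Along the curve $x(t)=a+e(z,tv)+tv$, $0\le t\le1$, we have $\Pi f'(x(t))\dot x=0$. Hence $\sigma\|\dot e\|\le\frac\sigma2\|\dot x\|$, and so $\|\dot x\|\le2\|v\|$. Integrating (2.3) gives $\|f(x)-\varphi_a(z)\|\le12\tau\varrho\le\tau$.

(iii) The identity follows from (ii) with $\tau=0$ and analytic continuation. Since $\Pi f'(x)$ maps onto $T$, it shows that $\operatorname{im}f'(x)=\operatorname{im}\varphi_a'(\Pi f(x))$. By (i) and Cauchy's estimate, $\|\psi''\|\le8/\sigma^2$ within $\varrho/2$ of $\Pi f(a)$. Taylor's formula gives (2.2). □

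In case (iii) we call $\Gamma_a$ the *sheet* of $a$. The following version of Siegel's argument tolerates a small error in the rank condition and needs no lower bound on $\sigma_r$.

**Lemma 2.3.** *There is a constant $K$ with the following property. Let $f\in\mathcal A$, and let $k\ge1$ be an integer with $\varepsilon(f)\le\exp(-Kk^{r+1})$. Let $\Phi_1,\dots,\Phi_N$, $N>k^r$, be holomorphic functions bounded by $1$ on $\mathbf B_{\mathbb C}(0,2)\subset\mathbb Y_{\mathbb C}$. Then some $\Phi=\sum c_j\Phi_j$ with $\max|c_j|=1$ satisfies*
$$|\Phi(f(x))|\le4N(2/3)^k,\qquad x\in\mathbf B.$$

**Proof.** Put $\tau_0=1/(r+1)$ and $\tau_{j+1}=(\tau_j/20)^{6k}$. Choose $K$ so that $\tau_{r+1}\ge\exp(-Kk^{r+1})$ for all $k$. Let $s\in\{0,\dots,r\}$ be the least index such that $\sigma_{s+1}(f')\le\tau_{s+1}$ on the closed real ball of radius $(s+1)/(r+1)$. Write $\sigma=\tau_s$, $\tau=\tau_{s+1}$ and $\varrho=\sigma^2/16$.

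If $s\ge1$, there is a point $a$ with $\|a\|\le s/(r+1)$ and $\sigma_s(f'(a))\ge\sigma$, and Lemma 2.2(ii) applies at $a$. If $s=0$, its conclusion holds with $a=0$, $T=\{0\}$ and $\varphi_a\equiv f(0)$.

At most $k^s<N$ linear conditions make $\Phi\circ\varphi_a$ vanish to order $k$ at $\Pi f(a)$. Choose the $c_j$ accordingly. Then $|\Phi|\le N$, and $\Phi$ is $N$-Lipschitz on the closed unit ball. For a real unit vector $v$ put
$$u(t)=\Phi(f(a+tv)),\qquad\tilde u(t)=\Phi\big(\varphi_a(\Pi f(a+tv))\big).$$
The difference $u-\tilde u$ is bounded by $2N$ on the disc $|t|<\varrho$ and by $N\tau$ on its real diameter. In each half disc, the diameter has harmonic measure at least $\frac13$ at points with $|t|\le\varrho/2$. By the two-constants theorem, $|u-\tilde u|\le2N\tau^{1/3}$ at these points.

Since $\tilde u$ vanishes to order $k$ at $0$, the $i$-th Taylor coefficient of $u$ is at most $2N\tau^{1/3}(2/\varrho)^i$ in modulus for $i<k$. For every $i$ it is at most $N3^{-i}$, because $|u|\le N$ on $|t|<3$. Thus, for $|t|\le2$,
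$$|u(t)|\le2N\tau^{1/3}(64/\sigma^2)^k+3N(2/3)^k\le4N(2/3)^k,$$
where we used $\tau^{1/3}=(\sigma^2/400)^k$. Every point of $\mathbf B$ has the form $a+tv$ with $0\le t\le2$. □

**Lemma 2.4.** *There is a constant $C$ with the following property. Let $f\in\mathcal A$, $0<\rho\le1$ and $A\ge1$. Suppose that $y_1,\dots,y_N\in f(\mathbf B)$ lie in a closed ball of radius $\rho$ and have mutual distances at least $\rho/A$. Put*
$$k=\big\lceil CA\log(2N)\log(2/\rho)\big\rceil.$$
*If $\varepsilon(f)\le\exp(-Kk^{r+1})$, then $N\le k^r$.*

**Proof.** Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil A\log_2(4N)\rceil$, and put
$$q(t)=T_D\Big(\frac{4+A^{-2}-2t}{4-A^{-2}}\Big)\Big/T_D\Big(\frac{4+A^{-2}}{4-A^{-2}}\Big).$$
The denominator is at least $\frac12(1+1/A)^D\ge2N$. Hence $q(0)=1$ and $|q|\le1/(2N)$ on $[A^{-2},4]$. Also $|q(t)|\le M:=(17/\rho^2)^D$ for complex $t$ with $|t|\le9/\rho^2$. Define
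$$\Phi_j(w)=M^{-1}q\big(\rho^{-2}(w-y_j)^{T}(w-y_j)\big).$$
If $N>k^r$, take $\Phi$ from Lemma 2.3 and evaluate it at a point $y_j$ with $|c_j|=1$. This gives $1/(2M)\le4N(2/3)^k$, which is false when $C$ is large. □

## 3. Limit values and starting points

We now state the main theorem.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $r$, such that the following assertions hold for every $f\in\mathcal A$ with $\operatorname{rank}f'\le r$ and every $0<\sigma\le1$.*

(i) *For each $y\in\mathbb Y$, the map $f$ takes at most $C\log^r(2/\sigma)$ values on the set*
$$\{\xi\in Z_y\cap\mathbf B_\sigma:\ \|f(\xi)-y\|\le c\sigma^2\}.$$

(ii) *The set $\mathbf B_\sigma$ can be divided into at most*
$$N_\sigma=C\sigma^{-3r}\log^{2r}(2/\sigma)$$
*classes with the following property. If $a$ and $b$ are in the same class and $\|f(b)-y\|\le c\sigma^3$, then the sequence (1.2) with $x_0=a$ converges to a point $\xi\in Z_y$ satisfying*
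$$\|f(\xi)-y\|\le\|f(b)-y\|.\tag{3.1}$$
*In particular, if $y=f(b)$, then $f(\xi)=y$. In that case*
$$\|f(x_{n+1})-y\|\le6\sigma^{-2}\|f(x_n)-y\|^2,\qquad n=0,1,\dots.\tag{3.2}$$

The points $a$ and $b$ need not be close to each other. The proof has two parts: we cover the image by few balls, and then count the sheets that pass through each ball. Let $\mathcal N(\delta)$ be the least number of closed balls of radius $\delta$ that cover $f(\mathbf B)$.

**Proposition 3.1.** *Let $f\in\mathcal A$ and $\varepsilon=\varepsilon(f)$.*

(i) *If $\varepsilon=0$, then $\mathcal N(\delta)\le C\delta^{-r}\log^r(2/\delta)$ for $0<\delta\le1$.*

(ii) *For each $\eta>0$ there are $\alpha,\delta_0>0$, depending only on $r$ and $\eta$, such that if $\varepsilon>0$, then*
$$\mathcal N(\delta)\le\delta^{-r-\eta}\qquad\text{whenever}\quad\exp\big(-(\log\tfrac1\varepsilon)^\alpha\big)\le\delta\le\delta_0.$$

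**Proof.** (i) Apply Lemma 2.4, with $\rho=1$ and $A=1/\delta$, to a maximal $\delta$-separated subset of $f(\mathbf B)$. Its cardinality $N$ satisfies $N^{1/r}\le C\delta^{-1}\log(2N)$, which gives the assertion.

(ii) Put $L=\log(2/\delta)$, $b=4r/\eta$, $A=L^b$ and $N=\lfloor A^{r+\eta/2}\rfloor+1$. For $\delta\le\rho\le1$, the integer $k$ of Lemma 2.4 is $O(AL\log L)$, with a constant depending on $r$ and $\eta$. Since $A^{\eta/2}=L^{2r}$, for small $\delta_0$ we have
$$k^r<N,\qquad Kk^{r+1}\le(\log\tfrac1\delta)^{(b+2)(r+1)}.$$
Take $\alpha=1/((b+2)(r+1))$. By Lemma 2.4, the part of $f(\mathbf B)$ in any ball of radius $\rho\in[\delta,1]$ is covered by at most $A^{r+\eta/2}$ balls of radius $\rho/A$. Iterating from $\rho=1$ gives $\mathcal N(\delta)\le(A/\delta)^{r+\eta/2}$. This is at most $\delta^{-r-\eta}$ for small $\delta_0$. □

Covering numbers alone do not prove Theorem 3.1. Distinct sheets may be arbitrarily close, and Newton's method started on the wrong sheet converges to a false answer. We need a count that does not depend on the distance between the sheets.

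**Proposition 3.2.** *There are constants $c_0\le1/64$ and $C$ with the following property. Let $f\in\mathcal A$, $\varepsilon(f)=0$, $y\in\mathbb Y$ and $\lambda=c_0\sigma^2$. As $a$ ranges over the points of $\mathbf B_\sigma$ with $\|f(a)-y\|\le\lambda$, there are at most $C\log^r(2/\sigma)$ different sets*
$$\Gamma_a(y):=\Gamma_a\cap\overline{\mathbf B_{\mathbb C}(y,\lambda)}.$$

**Proof.** Suppose that $a_1,\dots,a_N$ give different sets, and let $T_j=\operatorname{im}f'(a_j)$. By Lemma 2.2(i), $\Gamma_{a_j}$ consists of the points
$$f(a_j)+\varrho\big(\zeta+\chi_j(\zeta)\big),\qquad\zeta\in(T_j)_{\mathbb C},\ \|\zeta\|<1,\tag{3.3}$$
where $\chi_j$ is holomorphic, $\chi_j\perp T_j$, $\|\chi_j\|\le\frac14$, $\chi_j(0)=0$ and $\chi_j'(0)=0$.

*Step 1. Half of the sheets are graphs over a common ball.* Let $\Lambda:\mathbb Y\to\mathbb R^r$ be a standard Gaussian matrix on $T_1+\dots+T_N$ and zero on the orthogonal complement. Then $\Lambda|_{T_j}$ is a standard Gaussian $r\times r$ matrix, and $\mathbb E\|\Lambda w\|^2\le r\|w\|^2$ for all $w\in\mathbb Y_{\mathbb C}$. The mean value inequality gives
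$$\mathbb E\sup_{\|\zeta\|\le1/2}\|\Lambda\chi_j(\zeta)\|^2\le4^rr.$$
Hence there is $K_1=K_1(r)\ge1$ such that, for each $j$, with probability at least $\frac34$ the four numbers
$$\|\Lambda|_{T_j}\|,\qquad\|(\Lambda|_{T_j})^{-1}\|,\qquad\sup_{\|\zeta\|\le1/2}\|\Lambda\chi_j(\zeta)\|,\qquad\lambda^{-1}\|\Lambda(f(a_j)-y)\|$$
are at most $K_1$. Also $\mathbb E\|\Lambda\|^2\le r^2N$. By Markov's inequality we can fix $\Lambda$ with $\|\Lambda\|\le2r\sqrt N$ such that these bounds hold for $n\ge N/2$ indices, say $j=1,\dots,n$.

By Cauchy's estimates and $\chi_j'(0)=0$, there is $t=t(r)\le\frac14$ such that $\|\Lambda\chi_j'(\zeta)\|\le1/(2K_1)$ for $\|\zeta\|\le t$ and $j\le n$. On $\{\|\zeta\|<t\}$ the map $\zeta\mapsto\Lambda(\zeta+\chi_j(\zeta))$ is therefore $2K_1$-Lipschitz and biholomorphic, and its image contains $\mathbf B_{\mathbb C}(0,t/(2K_1))$. Put
$$\kappa=\frac{\varrho t}{4K_1},\qquad U=\mathbf B_{\mathbb C}(\Lambda y,\kappa)\subset\mathbb C^r,$$
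and choose $c_0\le1/64$ so that $5K_1\lambda<\kappa$. Inversion gives holomorphic maps $s_j:U\to\Gamma_{a_j}$ with $\Lambda s_j(z)=z$.

A point of $\Gamma_{a_j}(y)$ has $\varrho\|\zeta\|\le2\lambda$ in (3.3). So $\|\zeta\|<t$, and the image of the point under $\Lambda$ is within $5K_1\lambda$ of $\Lambda y$. Thus
$$\Gamma_{a_j}(y)=s_j(U)\cap\overline{\mathbf B_{\mathbb C}(y,\lambda)},$$
and the maps $s_1,\dots,s_n$ are distinct. Choose a linear functional $\omega$ for which the functions $\omega\circ s_j$ are distinct. Their Vandermonde determinant $V$ is not identically zero on $U$.

*Step 2. A growth estimate.* For polynomials $p_0,\dots,p_{n-1}$ on $\mathbb C^r$ of degree at most $D$, put
$$u(x)=\sum_{i=0}^{n-1}p_i(\Lambda f(x))\,\omega(f(x))^i.$$
Let $M$ and $M'$ be the suprema of $|u|$ on $\mathbf B_{\mathbb C}(0,\frac54)$ and $\mathbf B_{\mathbb C}(0,4)$, respectively. The constants $H_1,H_2,H_3$ below may depend on everything chosen so far, but not on $D$ or the $p_i$.

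By Lemma 2.2(i), $|\sum_ip_i(z)\,\omega(s_j(z))^i|\le M$ for $z\in U$ and $j\le n$. Cramer's rule gives $|Vp_i|\le H_1M$ on $U$.

Let $U'$ be the closed ball of radius $\kappa/2$ about $\Lambda y$. Each point of $U'$ is the center of a closed complex disc in $U$ on whose boundary $V$ does not vanish. Translates of this disc serve for nearby points. The maximum principle and compactness give
$$\max_{U'}|p_i|\le H_2M.\tag{3.4}$$
By Bernstein's inequality on complex lines through $\Lambda y$, we have $|p_i(z)|\le(2\|z-\Lambda y\|/\kappa)^D\max_{U'}|p_i|$ outside $U'$. Since $\|\Lambda(f(x)-y)\|\le6r\sqrt N$, we obtain
$$M'\le H_3\big(12r\sqrt N/\kappa\big)^DM.\tag{3.5}$$

*Step 3. Counting.* Let $k$ be the largest integer with
$$\binom{k-1+r}{r}<n\binom{D+r}{r}.$$
Then $k/D\to n^{1/r}$ as $D\to\infty$. By Lemma 2.2(iii), near $a_1$ the function $u$ is a holomorphic function of the $r$ variables $\Pi f(x)$. We can therefore choose the $p_i$, not all zero, so that $u$ vanishes to order $k$ at $a_1$.

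By (3.4), $M>0$. The Schwarz lemma in $\mathbf B_{\mathbb C}(a_1,3)$ gives $M\le(3/4)^kM'$. Together with (3.5), this yields
$$k\log\tfrac43\le\log H_3+D\log\big(12r\sqrt N/\kappa\big).$$
Divide by $D$ and let $D\to\infty$. The constant $H_3$, which carries all the dependence on the distances between the sheets, disappears:
$$(N/2)^{1/r}\log\tfrac43\le\log\big(12r\sqrt N/\kappa\big).$$
Since $\kappa/\sigma^2$ depends only on $r$, this implies $N\le C\log^r(2/\sigma)$. □

**Proof of Theorem 3.1.** Let $c=c_0/10$ and $\lambda=c_0\sigma^2$.

(i) Let $\xi$ and $\xi'$ belong to the set in question, with $\Gamma_\xi(y)=\Gamma_{\xi'}(y)$. Then $f(\xi')\in\Gamma_\xi$ and $f(\xi)\in\Gamma_{\xi'}$. Put $w=f(\xi')-f(\xi)$. Using (2.2) at both points and the definition of $Z_y$, we get
$$\|w\|^2=\langle w,f(\xi')-y\rangle-\langle w,f(\xi)-y\rangle\le8c_0\|w\|^2.$$
Hence $w=0$, and (i) follows from Proposition 3.2.

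(ii) By Proposition 3.1(i), $f(\mathbf B)$ is covered by at most $C\sigma^{-3r}\log^r(2/\sigma)$ balls of radius $c\sigma^3$, with centers $y_i$. Classify a point $a\in\mathbf B_\sigma$ by the first $i$ with $\|f(a)-y_i\|\le c\sigma^3$ and by the set $\Gamma_a(y_i)$. By Proposition 3.2 there are at most $N_\sigma$ classes.

Let $a$, $b$ and $y$ be as in the statement. Then $f(b)\in\Gamma_a$, $\|f(b)-f(a)\|\le2c\sigma^3$ and $\|f(a)-y\|\le3c\sigma^3$. By (2.1), Lemma 2.1 applies with $x_0=a$ and $\beta\le3c\sigma^2$. The sequence converges to some $\xi\in Z_y$ and stays within $6c\sigma^2\le\varrho/2$ of $a$. In particular, $\|f(\xi)-y\|\le\lambda$. For $w=f(b)-f(\xi)$, inequality (2.2) gives
$$\|f(b)-y\|^2-\|f(\xi)-y\|^2=\|w\|^2+2\langle w,f(\xi)-y\rangle\ge(1-8c_0)\|w\|^2\ge0.$$
This is (3.1).

Finally, let $y=f(b)$ and $w_n=f(x_n)-y$. Since $\sigma_r(f'(x_n))\ge\sigma/2$, Taylor's formula and (2.2) give
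$$\|w_{n+1}\|\le\operatorname{dist}\big(w_n,\operatorname{im}f'(x_n)\big)+\tfrac12\|x_{n+1}-x_n\|^2\le(4+2)\sigma^{-2}\|w_n\|^2.$$
This is (3.2). □

The classes need not be known in order to use the theorem, because random starting points will do. Starting from a stored sample of solved problems is a practical technique; see [8].

**Corollary 3.1.** *Let $f$ and $\sigma$ be as in Theorem 3.1.*

(i) *There is a set $S$ of at most $N_\sigma$ points with the following property. Whenever $d_y:=\inf_{x\in\mathbf B_\sigma}\|f(x)-y\|\le c\sigma^3$, Newton's method converges from some point of $S$ to a point with residual at most $d_y$.*

(ii) *Let $\mu$ be any Borel probability measure on $\mathbf B$, and let $a_0,\dots,a_n$ be independent with law $\mu$. With probability at least*
$$\mu(\mathbf B_\sigma)-\frac{N_\sigma}{n+1},$$
*Newton's method converges to a solution of $f(x)=f(a_0)$ from one of $a_1,\dots,a_n$.*

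**Proof.** For (i), take one point from each class, and let $b$ minimize the residual on the compact set $\mathbf B_\sigma$.

For (ii), call an index $i$ bad if $a_i\in\mathbf B_\sigma$ and none of the other $n$ points leads to a solution of $f(x)=f(a_i)$. A bad index is the only one in its class, so at most $N_\sigma$ indices are bad. By symmetry, the index $0$ is bad with probability at most $N_\sigma/(n+1)$. □

**Remark 3.1.** Example 4.1 shows that the order in Theorem 3.1(i) is optimal. No such claim is made for the exponent $3r$ in (ii).

## 4. Stability of the rank condition

Near a point where $\sigma_r$ is much larger than $\varepsilon(f)$, stability follows from Lemma 2.2(ii). The two theorems of this section hold on the whole ball, including points where the rank drops. The first applies Proposition 3.1, by a quantitative form of Szpilrajn's argument relating measure and dimension [15].

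**Theorem 4.1.** *There are $C,\alpha>0$, depending only on $r$, such that for every $f\in\mathcal A$ with $\varepsilon=\varepsilon(f)>0$ there is a $C^\infty$ map $g:\mathbf B\to\mathbb Y$ with $\operatorname{rank}g'\le r$ and*
$$\max_{\mathbf B}\|f-g\|\le C\exp\big(-(\log\tfrac1\varepsilon)^\alpha\big).$$

**Proof.** We may assume that $\varepsilon$ is small, since otherwise $g=0$ will do. Let $\delta$ be the lower end of the range in Proposition 3.1(ii) for $\eta=\frac12$, and put $h=\delta^{1/(2(r+2)^2)}$. Choose an $h$-net $y_1,\dots,y_N$ of $f(\mathbf B)$ with $N\le h^{-r-1/2}$, and a $\delta$-net $W$ with at most $\delta^{-r-1/2}$ points.

Take $t_1,\dots,t_N$ independent and uniform in $[h,2h]$. The probability that some $w\in W$ satisfies $\big|\|w-y_j\|-t_j\big|\le2\delta$ for $r+1$ indices $j$ is at most
$$\delta^{-r-1/2}(4N\delta/h)^{r+1}\le4^{r+1}\delta^{1/2}h^{-(r+1)(r+3/2)}<1.$$
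Fix radii for which this does not happen. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\chi_j(w)=\chi\Big(\frac{\|w-y_j\|-t_j}{\delta}\Big),\qquad\Psi=\sum_jy_j\,\chi_j\prod_{i<j}(1-\chi_i).$$

At each $w\in f(\mathbf B)$, at most $r$ of the gradients $\nabla\chi_j$ are nonzero, so $\operatorname{rank}\Psi'(w)\le r$. Some $\chi_j(w)$ equals $1$, so $\Psi(w)$ is a convex combination of points within $3h$ of $w$. Thus $g=\Psi\circ f$ has rank at most $r$ and $\|f-g\|\le3h$. This gives the estimate, with $\alpha$ equal to half the exponent in Proposition 3.1(ii). □

For polynomial systems the approximation can be made within the same class. Here $\|f\|$ denotes the maximum on $\mathbf B$. It controls the homogeneous parts and all derivatives of $f$, with constants depending only on the degree.

**Theorem 4.2.** *For all $d$ and $r$ there are $C,\theta>0$, independent of $m$ and $l$, with the following property. For every polynomial map $f:\mathbb X\to\mathbb Y$ of degree at most $d$ with $\|f\|\le1$, there is a polynomial map $g$ of degree at most $d$ such that*
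$$\operatorname{rank}g'\le r\ \text{ on }\mathbb X,\qquad\|f-g\|\le C\,\varepsilon(f)^\theta.$$

For fixed $m$ and $l$ this is Łojasiewicz's inequality [4, Corollary 2.6.7], so the content is the uniformity. We use the following result of Erman, Sam and Snowden [7, Section 2].

**Lemma 4.1.** *Let $R=\bigoplus_{j\ge0}R_j$ be a commutative graded algebra over a field $R_0$ of characteristic zero. Suppose that for each nonzero homogeneous $P$ of positive degree there is a homogeneous $R_0$-linear derivation $\partial$ of negative degree with $\partial P\ne0$. Then $R$ is a polynomial ring over $R_0$ in homogeneous variables of positive degree.*

In [7] this lemma is applied to ultraproducts, to reprove the theorem of Ananyan and Hochster [1]. We follow that scheme, but keep track of norms by working over Robinson's field of asymptotic numbers [13]. A related approximate decomposition of polynomials, for Gaussian norms, is due to Kane [10].

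**Proof of Theorem 4.2.** Suppose the theorem is false. Then there are maps $f_n:\mathbb X_n\to\mathbb Y_n$ as in the statement whose distances $\delta_n$ from the admissible maps $g$ satisfy
$$1\ge\delta_n>n\,\varepsilon(f_n)^{1/n}.$$
Put $t_n=\delta_n/n$ and fix a nonprincipal ultrafilter. Call a sequence of numbers, vectors or polynomials *moderate* if, for some $N$, its norms are at most $t_n^{-N}$ along the ultrafilter. Call it *negligible* if, for every $N$, they are at most $t_n^N$ along the ultrafilter. Then $(\varepsilon(f_n))$ is negligible and $(\delta_n)$ is not.

Taking moderate sequences modulo negligible ones, we obtain a field $\mathbb K\supset\mathbb R$ from real numbers, a $\mathbb K$-vector space $\mathbf X$ from vectors of $\mathbb X_n$, and spaces $R_j$ from scalar forms of degree $j$ on $\mathbb X_n$.

Let $0\ne P\in R_j$ with $j\ge1$, and choose unit vectors $v_n$ with $|P_n(v_n)|=\|P_n\|$. Differentiation along $(v_n)$ is a derivation $\partial$ of $R=\bigoplus R_j$ of degree $-1$, and $(\partial P)(v)=jP(v)\ne0$. By Lemma 4.1, $R$ is a polynomial ring over $\mathbb K$. The same choice of $v$ shows that nonzero elements of $R$ are nonzero functions on $\mathbf X$.

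Let $\mathcal F\subset R$ be the $\mathbb K$-space of the classes of $\langle f_n,y_n\rangle$, with $(y_n)$ moderate.

*Any $r+1$ elements of $\mathcal F$ are algebraically dependent.* Suppose that some $r+1$ are independent. For a finite-dimensional subspace $E\subset\mathbf X$, the relations among their restrictions to $E$ form a prime ideal of $\mathbb K[Z_1,\dots,Z_{r+1}]$. These ideals decrease as $E$ grows, and their intersection is zero. Since chains of primes have bounded length, one of them is zero. By the Jacobian criterion, some determinant
$$\det\big(\langle f_n'(x_n)v_n^i,y_n^j\rangle\big)_{i,j=1}^{r+1}$$
with moderate $x_n,v_n^i,y_n^j$ is then not negligible. But as a function of $x_n$, this determinant is a polynomial of bounded degree, and on the unit ball it is bounded by a moderate multiple of $\varepsilon(f_n)$. It is therefore negligible at every moderate point, a contradiction.

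*The dimension of $\mathcal F$ is at most $p=\binom{d+r}{r}$.* Finitely many elements of $\mathcal F$ are polynomials of degree at most $d$ in finitely many of the variables of $R$. They generate a domain of transcendence degree $s\le r$. Choose a nonzero $s\times s$ minor of their Jacobian matrix. Specialize all variables except the $s$ corresponding to its columns, keeping the minor nonzero. This preserves the transcendence degree, so it is injective on that domain. The given elements become polynomials of degree at most $d$ in $s$ variables, which proves the claim.

*Reduction to $p$ equations.* Choose $x_n^1,\dots,x_n^{p+1}$ in the unit ball successively, so that $f_n(x_n^i)$ has the largest possible distance $h_n^i$ from the span of the preceding values. Let $y_n^i$ be the Gram–Schmidt vectors of these values, with $y_n^i=0$ if $h_n^i=0$. The matrix $\big(\langle f_n(x_n^j),y_n^i\rangle\big)$ is triangular, with nonincreasing diagonal $h_n^i$. Since $\dim\mathcal F\le p$, it is singular over $\mathbb K$. Hence $(h_n^{p+1})$ is negligible, and so is
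$$f_n-\sum_{i=1}^p\langle f_n,y_n^i\rangle y_n^i.$$

*Construction of $g_n$.* Write the class of $\langle f_n,y_n^i\rangle$ as $G_i(P_1,\dots,P_k)$, where the $P_j$ are variables of $R$. The map $G=(G_1,\dots,G_p)$ has weighted degree at most $d$ for the weights $\deg P_j$. By the Jacobian criterion, its Jacobian matrix has rank at most $r$.

The real maps $\mathbb R^k\to\mathbb R^p$ of weighted degree at most $d$ form a finite-dimensional space that does not depend on $n$. Those of rank at most $r$ form an algebraic cone $\mathcal V$, defined by the coefficients of the minors of order $r+1$. Represent $G$ by a moderate sequence $(G_n)$ in this space. The equations of $\mathcal V$ take negligible values on $(G_n)$. Rescaling by a fixed power of $t_n$ and applying Łojasiewicz's inequality on the unit ball of the space, we find $\tilde G_n\in\mathcal V$ with $(\tilde G_n-G_n)$ negligible.

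Choose representatives $P_{j,n}$ of the $P_j$, and put
$$g_n=\sum_{i=1}^p\tilde G_{n,i}(P_{1,n},\dots,P_{k,n})\,y_n^i.$$
Then $\deg g_n\le d$, $\operatorname{rank}g_n'\le r$, and $(f_n-g_n)$ is negligible. This contradicts $\|f_n-g_n\|\ge\delta_n$. □

**Remark 4.1.** This proof gives no values for $C$ and $\theta$. Theorem 4.1 gives no bound on $f'-g'$, and we do not know whether its map $g$ can be taken analytic, with some rate independent of the dimensions.

Three examples show the limits of these results.

**Example 4.1.** Let $m=r$, $l=3r$, $k\ge1$, $0<\eta\le1$ and $M=\sqrt{2r}\,e^{4k}$. The map
$$f(x)=M^{-1}\big(\cos kx_i,\ \sin kx_i,\ \eta x_i\big)_{i=1}^r$$
is injective and belongs to $\mathcal A$. For $\sigma=k/M$ we have $\mathbf B_\sigma=\mathbf B$, and $\log(2/\sigma)$ is of order $k$. With $y=f(0)$,
$$M^2\|f(x)-y\|^2=\sum_i\big(2-2\cos kx_i+\eta^2x_i^2\big).$$
For small $\eta$, this function has a critical point near each point of $(2\pi/k)\mathbb Z^r$ in the open unit ball. The residuals there tend to $0$ with $\eta$. There are at least $ck^r$ such points, so the order $\log^r(2/\sigma)$ in Theorem 3.1(i) is attained.

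**Example 4.2.** Let $r=1$, $d=2n+1\ge3$ and
$$f_t(x_1,x_2)=\Big(x_1^2+tx_2,\ \sum_{i=0}^n\binom{d/2}{i}(tx_2)^ix_1^{d-2i}\Big),\qquad t>0.$$
The Jacobian determinant telescopes to $-\binom{d/2}{n}t^{n+1}x_2^n$. Since $\sigma_1(f_t')\ge t$, we get $\varepsilon(f_t)=O(t^n)$.

Suppose that $g=(g_1,g_2)$ is real analytic, has rank at most $1$, and is within $t/2$ of $f_t$ in $C^1(\mathbf B)$. Then $\partial g_1/\partial x_2>0$, so locally $g_2=\gamma(g_1)$ with $\gamma$ analytic. Along the $x_1$-axis these germs continue one another along a path in $\mathbb R$, so they define a single function $\gamma$. However, $g_1=\frac14$ at two points $x_1=\pm\frac12+O(t)$ of the axis, where $g_2=\pm2^{-d}+O(t)$. This is impossible for small $t$.

Hence the exponent in Theorem 4.2 satisfies $\theta\le2/(d-1)$ for $r=1$. Multiplying $f_t$ by a constant depending on $d$ puts it in $\mathcal A$. So no Hölder estimate holds throughout $\mathcal A$ for analytic approximation in $C^1$, even when $m=l=2$.

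**Example 4.3.** For large $m$ there are unit vectors $w_j\in\mathbb R^m$, $j\in\mathbb Z/N$, with $|\langle w_i,w_j\rangle|\le10^{-3}$ for $i\ne j$, where $N\ge e^{cm}$ is a multiple of $10$. Put $v_j=\frac14(w_j+\dots+w_{j+9})$. Then $\frac12<\|v_j\|<1$ and $\|v_{j+1}-v_j\|\le\frac12$. Also $\|v_i-v_j\|>1$ when the cyclic distance between $i$ and $j$ is at least $10$.

Let $b$ be a smooth radial function with a fixed profile and values in $[0,1]$. Let it equal $1$ for $\|x\|\le\frac14$ and $0$ for $\|x\|\ge\frac12$, with $\nabla b\ne0$ where $b=\frac12$. For $0<\eta\le1/N$ define maps into $\mathbb R^2=\mathbb C$ by
$$F(x)=\sum_{j=1}^{N/10}b(x-v_{10j})\,(1,\eta j),\qquad G(x)=\sum_{j=1}^Nb(x-v_j)\,e^{2\pi\mathrm ij/N}.$$
Their derivatives of each order are bounded independently of $m$.

The map $F$ has rank at most $1$. For $y=(\frac12,0)$, the points of $\mathbf B$ where $b(x-v_{10j})=1/(2+2\eta^2j^2)$ belong to $Z_y$. They give $N/10$ different values of $F$. As $\eta\to0$, their residuals tend to $0$, while $\sigma_1(F')$ stays above an absolute constant. So for smooth systems the count in Theorem 3.1(i) can be exponential in $m$.

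For $G$, the phases that contribute at any one point differ by $O(1/N)$, so $\sigma_2(G')=O(e^{-cm})$. On the closed polygon through $v_1,\dots,v_N$ we have $|G|\ge\frac12$, and $G$ winds once around $0$. If a continuous map $g$ satisfies $|g-G|<\frac14$ on $\mathbf B$, its image of the cone over this polygon therefore contains a disc. By the area formula, $g$ cannot be a $C^1$ map of rank at most $1$. Thus Theorems 4.1 and 4.2 have no dimension-free analogue for smooth systems.
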